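\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\noindent AMS 49J52, 90C46

\begin{center}
{\bf Criteria for the existence of second-order exhausters.\\
Bounded exhausters and strong semismoothness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

The functions that have an upper or a lower exhauster of the second order are characterized, with no differentiability assumed. A bounded exhauster exists if and only if the function is strongly semismooth up to a remainder $o(|x|^2)$, and the sets of matrices from which it can be built are determined exactly. The members of an exhauster can be taken to be polytopes with $n+1$ vertices in general and $n+2$ vertices in the bounded case. Neither number can be lowered. The second-order Fr\'echet subdifferential is computed from an arbitrary exhauster, which gives necessary and sufficient conditions for quadratic growth.

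\medskip
\noindent{\bf Key Words.} Exhauster of the second order, strongly semismooth function, Fr\'echet subdifferential of the second order, extremum condition.

\section{Introduction}

Let $f$ be a real function defined near a point $x_0\in\R^n$. After translations we may suppose that $x_0=0$ and $f(0)=0$. We write $(x,y)$ for the scalar product, $|x|$ for the Euclidean norm, $S$ for the unit sphere and $U_r$ for the closed ball of radius $r$ about zero. A function written as $o(|x|^2)$ is understood to vanish at zero.

A pair $p=[v,A]$, consisting of a vector and a symmetric matrix, is identified with the function
$$p(x)=(v,x)+\tfrac12(Ax,x).$$
For a nonempty convex compact set $C$ of pairs put $h_C(x)=\max_{p\in C}p(x)$.

\begin{defi} {\rm\cite{Pr}}
A nonempty family $E$ of nonempty convex compact sets of pairs is an upper exhauster of the second order of $f$ if
$$f(x)=\inf_{C\in E}h_C(x)+o(|x|^2).$$
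It is a lower exhauster of the second order if
$$f(x)=\sup_{C\in E}\min_{p\in C}p(x)+o(|x|^2).$$
\end{defi}

We usually omit the words ``of the second order''. We call $E$ \emph{exact} if the remainder vanishes near zero, and \emph{bounded} if the union of its members is bounded. The family $E$ is a lower exhauster of $f$ precisely when $\{-C\mid C\in E\}$ is an upper exhauster of $-f$. So every statement about upper exhausters has a counterpart for lower ones.

Exhausters of the first order, which involve only linear functions, go back to Pshenichnyi \cite{Ps} and to Demyanov and Rubinov \cite{DR,De}. Three facts are basic in their theory.
\begin{itemize}
\item A positively homogeneous (p.h.) function has an upper exhauster if and only if it is upper semicontinuous (u.s.c.) \cite{DR}.
\item It has a bounded one if and only if it is Lipschitz; see Castellani \cite{Ca} and the theorem of Gorokhovik and Starovoitava \cite[Proposition 2]{GT}.
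\item The intersection of the members of an upper exhauster is the Fr\'echet subdifferential \cite{DRo}.
\end{itemize}

Abbasov and Demyanov \cite{AD,Ab} studied second-order coexhausters, in which the quadratic functions may have constant terms. Related inhomogeneous approximations were studied by Dolgopolik \cite{Do}. With constant terms, the identity $f(x)=\min_z(f(z)+L|x-z|)$ gives a bounded representation of every Lipschitz function. Without them the situation is different, as we shall see.

Prudnikov \cite{Pr} considered functions with an expansion
\begin{equation}\label{exp}
f(x)=h_1(x)+\tfrac12h_2(x)+o(|x|^2),
\end{equation}
where $h_i$ is real and p.h. of degree $i$, and $h_2$ is bounded on $S$. His existence theorem (Theorem 5.2 and Consequence 5.1 of \cite{Pr}) provides an upper exhauster when $h_1$ and $h_2$ are u.s.c. He describes a bounded family when $f$ is Lipschitz and $h_2$ is continuous with a bounded second derivative almost everywhere. He also states an intersection formula for the second-order Fr\'echet subdifferential.

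We replace these sufficient conditions by necessary and sufficient ones, and we do not assume (\ref{exp}). Theorems \ref{exist}, \ref{main} and \ref{jet} are the second-order forms of the three facts above. The main one is Theorem \ref{main}, where the role of Lipschitz continuity passes to the following property, familiar from the nonsmooth Newton method of Qi and Sun \cite{QS}.

\begin{defi}
A function $F$ with $F(0)=0$ is strongly semismooth at zero if it is Lipschitz near zero and
$$\max_{\xi\in\partial F(x)}|(\xi,x)-F(x)|=O(|x|^2),$$
where $\partial F$ is the Clarke subdifferential.
\end{defi}

Directional differentiability at zero, often included in this definition, follows from it by (\ref{R}) below. We do not require it at other points.

Two assertions of \cite{Pr} have to be corrected along the way. These are the intersection formula (Section 5) and the part of Theorem 5.2 that derives both exhausters from one semicontinuity property (Remark \ref{counter}).

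We use two standard tools.
\begin{itemize}
\item For Lipschitz $F$, the set $\partial F(x)$ is the convex hull of the limits of gradients at points tending to $x$. Its support function is the Clarke derivative $F^\circ(x;\cdot)$ \cite[Theorem 2.5.1, Proposition 2.1.2]{Cl}.
\item Let $X,Y$ be nonempty finite-dimensional convex sets, let $X$ be compact, and let $\ell$ be affine in each variable. Then $\inf_Y\max_X\ell=\max_X\inf_Y\ell$ \cite{Si}.
\end{itemize}
The envelope constructions below adapt the classical device of McShane \cite{Mc}.

\section{Criterion for the existence of the upper exhauster}

Let $\bar f(x)=\lim_{\delta\to0^+}\sup_{|y-x|<\delta}f(y)$ be the u.s.c. envelope of $f$. A matrix is called scalar if it is a multiple of the identity $I$.

\begin{thm}\label{exist}
The function $f$ has an upper exhauster if and only if
\begin{equation}\label{crit}
\limsup_{x\to0}\frac{f(x)}{|x|}<\infty\qquad\text{and}\qquad \bar f(x)-f(x)=o(|x|^2).
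\end{equation}
It has an exact one if and only if the first condition holds and $f$ is u.s.c. near zero. In both cases every member can be taken to be the convex hull of $n+1$ pairs with scalar matrices.
\end{thm}

\pf Let $E$ be an upper exhauster and $F=\inf_{C\in E}h_C$. Comparison with a single $h_C$ gives the first condition. Given $\eps>0$, we have $|f-F|\le\eps|x|^2$ on an open ball about zero. Since $F$ is u.s.c., on this ball
$$f\le\bar f\le F+\eps|x|^2\le f+2\eps|x|^2 .$$
For an exact exhauster we may take $\eps=0$. This proves necessity.

For sufficiency choose $r,L>0$ such that $\bar f(x)\le L|x|$ on $U_r$. Then $\bar f(0)=0$, and it is enough to represent $\bar f$ exactly on $U_r$. We use the inversion $x^*=x/|x|^2$. Fix vectors $e_0,\dots,e_n$ whose convex hull contains $U_1$. For $z\in U_r\setminus\{0\}$, $\gamma\in\R$ and $N>0$ put
\begin{equation}\label{simplex}
C(z,\gamma,N)=\co\bigl\{[\,Ne_i,\ 2(\gamma-N(e_i,z^*))I\,]\mid 0\le i\le n\bigr\}.
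\end{equation}
For this set and $x\ne0$,
\begin{equation}\label{inv}
\frac{h_C(x)}{|x|^2}=\gamma+N\max_i(e_i,x^*-z^*)\ge\gamma+N|x^*-z^*|,
\end{equation}
with equality at $x=z$.

Let $\gamma>\bar f(z)/|z|^2$. By semicontinuity there is $\theta>0$ such that $\bar f(x)/|x|^2<\gamma$ for all $x\in U_r\setminus\{0\}$ with $|x^*-z^*|\le\theta$. Take $N=L+(L|z^*|+|\gamma|)/\theta$. At all other points of $U_r\setminus\{0\}$,
$$\frac{\bar f(x)}{|x|^2}\le L|x^*|\le L|z^*|+L|x^*-z^*|\le\gamma+N|x^*-z^*| .$$
Thus $h_C\ge\bar f$ on $U_r$ and $h_C(z)=\gamma|z|^2$. The infimum over all such $z$ and $\gamma$ equals $\bar f$ on $U_r$. $\Box$

\begin{cor}\label{lip}
If $f$ is Lipschitz on $U_r$ with constant $L>0$, then the sets $C(z,f(z)/|z|^2,3L)$, $0<|z|\le r$, form an exact upper exhauster of $f$. The infimum equals $f$ on all of $U_r$.
\end{cor}

\pf We have $|x^*-z^*|=|x-z|/(|x||z|)$. For $0<|x|\le|z|\le r$,
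$$\left|\frac{f(x)}{|x|^2}-\frac{f(z)}{|z|^2}\right|\le\frac{|f(x)-f(z)|}{|z|^2}+|f(x)|\frac{|z|^2-|x|^2}{|x|^2|z|^2}\le3L|x^*-z^*|.$$
The outer terms are symmetric in $x$ and $z$, so the order of $|x|$ and $|z|$ does not matter. It remains to apply (\ref{inv}). $\Box$

\medskip
So every locally Lipschitz function has exact upper and lower exhausters. The matrices in (\ref{simplex}), however, are unbounded as $z\to0$. We now determine when this can be avoided.

\section{Construction of bounded exhausters. Strong semismoothness}

For $u\in S$ let $\pi_u(x)=\max\{0,(x,u)\}u$ be the projection onto the ray through $u$, and let $d_u(x)=|x-\pi_u(x)|$. Let $g_1,\dots,g_n\in u^\perp$ be the vertices of a regular simplex circumscribed about the unit ball of $u^\perp$; for $n=1$ take $g_1=0$. Put
$$V_u=2\co\{-u,g_1,\dots,g_n\},\qquad \sigma_u(x)=\max_{v\in V_u}(v,x).$$
The sets $V_u$ are bounded uniformly in $u$. We have
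$$\sigma_u(x)\ge2\max\{-(x,u),\,|x-(x,u)u|\},$$
and so
\begin{equation}\label{sigma}
\sigma_u\ge d_u,\qquad \sigma_u(tu)=0\quad\forall t\ge0 .
\end{equation}

By a \emph{remainder} we mean a function $\rho(t)=t^2\omega(t)$ on an interval $[0,r]$, where $\omega$ is finite, nonnegative and nondecreasing, and $\omega(t)\to0$ as $t\to0$. Every function $o(|x|^2)$ is bounded in absolute value near zero by $\rho(|x|)$ for some remainder $\rho$.

\begin{thm}\label{main}
Let $\A$ be a nonempty convex compact set of symmetric matrices. The following statements are equivalent.

1) $f$ has a bounded upper exhauster whose members lie in $\R^n\times\A$.

2) $f$ has a bounded lower exhauster whose members lie in $\R^n\times\A$.

3) $f(x)=F(x)+o(|x|^2)$, where $F$ is Lipschitz near zero and, for all $x$ near zero and all $\xi\in\partial F(x)$,
\begin{equation}\label{euler}
\tfrac12\min_{A\in\A}(Ax,x)\le(\xi,x)-F(x)\le\tfrac12\max_{A\in\A}(Ax,x).
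\end{equation}

4) There are $r,L>0$ and a remainder $\rho$ such that, for all $x,y\in U_r$, $u\in S$ and $s,t\in(0,r]$,
\begin{gather}
|f(x)-f(y)|\le L|x-y|+\rho(|x|)+\rho(|y|),\label{L}\\
\frac{f(tu)-\rho(t)}{t}-\frac{f(su)+\rho(s)}{s}\le\max_{A\in\A}\frac{t-s}{2}(Au,u).\label{R}
\end{gather}

The statements remain equivalent if we require exact exhausters in 1) and 2), $F=f$ in 3), and $\rho=0$ in 4).
\end{thm}

\pf $1)\Rightarrow3)$. Let $F=\inf_{C\in E}h_C$. The pairs occurring in $E$ vanish at zero and have a common Lipschitz constant on $U_1$. Hence $F$ is finite and Lipschitz there. Each of these pairs satisfies
$$\frac{p(tu)}t\le\frac{p(su)}s+\max_{A\in\A}\frac{t-s}2(Au,u).$$
Taking the maximum over $p\in C$ and then the infimum over $C$, we get the same inequality for $F$.

Suppose $F$ is differentiable at $x=su$, $0<s<1$, and put $\varphi(t)=F(tu)/t$. Letting $t$ tend to $s$ from both sides gives
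\begin{equation}\label{phi}
\tfrac12\min_{A\in\A}(Au,u)\le\varphi'(s)\le\tfrac12\max_{A\in\A}(Au,u).
\end{equation}
Since $s^2\varphi'(s)=(\nabla F(x),x)-F(x)$, this is (\ref{euler}) for $\xi=\nabla F(x)$. Passing to limits and convex combinations, we obtain it for every $\xi\in\partial F(x)$. At $x=0$ it is trivial.

$3)\Rightarrow4)$. Fix $u\in S$. The function $t\mapsto F(tu)$ is Lipschitz on $[0,r]$, with $r$ independent of $u$. At a point $s$ of differentiability its derivative lies between $-F^\circ(su;-u)$ and $F^\circ(su;u)$. It therefore equals $(\xi,u)$ for some $\xi\in\partial F(su)$. So (\ref{euler}) gives (\ref{phi}) for almost all $s\in(0,r]$, if $r$ is small.

The function $\varphi$ is locally Lipschitz on $(0,r]$. Integration shows that $F$ satisfies (\ref{R}) with $\rho=0$. It also satisfies (\ref{L}) with $\rho=0$. Both inequalities follow for $f$ once $\rho$ is chosen with $|f(x)-F(x)|\le\rho(|x|)$.

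$4)\Rightarrow1)$. Fix $z=su$ with $u\in S$ and $0<s\le r$. Put $\gamma=(f(z)+\rho(s))/s$. By (\ref{L}) with $y=0$, we have $|\gamma|\le L+2r\omega(r)$. Let $A_1,A_2\in\A$ minimize and maximize $(Au,u)$, respectively, and put
$$p_j=\Bigl[\bigl(\gamma-\tfrac s2(A_ju,u)\bigr)u,\ A_j\Bigr],\qquad m=\max\{p_1,p_2\}.$$
These pairs are bounded independently of $z$. Hence $m$ has a Lipschitz constant $\Lambda$ on $U_r$ that does not depend on $z$. We have
$$p_j(tu)=t\Bigl(\gamma+\frac{t-s}2(A_ju,u)\Bigr).$$
From this and (\ref{R}),
\begin{equation}\label{ray}
p_1(z)=p_2(z)=f(z)+\rho(s),\qquad f(tu)\le m(tu)+\rho(t)\quad\forall t\in[0,r].
\end{equation}

Let $x\in U_r$ and $y=\pi_u(x)$, so that $|y|\le|x|$. Put $N=L+\Lambda$. By (\ref{L}), (\ref{ray}) and (\ref{sigma}),
$$f(x)\le m(y)+Ld_u(x)+3\rho(|x|)\le m(x)+N\sigma_u(x)+3\rho(|x|).$$
The function $m+N\sigma_u$ equals $h_{C_z}$ for
\begin{equation}\label{Cz}
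C_z=\co\{p_1,p_2\}+(NV_u)\times\{0\}\ \subset\ \R^n\times\A .
\end{equation}
Moreover, $h_{C_z}(z)=f(z)+\rho(|z|)$. Therefore
$$f(x)-3\rho(|x|)\le\inf_{0<|z|\le r}h_{C_z}(x)\le f(x)+\rho(|x|)\qquad\forall x\in U_r .$$
The family $\{C_z\}$ is bounded, and 1) follows.

Statement 3) is unchanged when $f,F,\A$ are replaced by $-f,-F,-\A$. So it is also equivalent to 2). In each step a zero remainder produces a zero remainder, which proves the last assertion. $\Box$

\begin{cor}\label{ss}
A function has a bounded upper (equivalently, lower) exhauster if and only if it differs by $o(|x|^2)$ from a function strongly semismooth at zero. It has an exact bounded exhauster if and only if it is itself strongly semismooth at zero. In that case
$$\inf_E\ \sup_{[v,A]\in C\in E}\|A\|=2\limsup_{x\to0}\max_{\xi\in\partial f(x)}\frac{|(\xi,x)-f(x)|}{|x|^2},$$
where $E$ runs over the exact bounded upper exhausters and $\|A\|$ is the operator norm.
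\end{cor}

\pf For $\A=\{A\mid\|A\|\le M\}$, condition (\ref{euler}) reads $|(\xi,x)-F(x)|\le M|x|^2/2$. $\Box$

\medskip
For example, each ordered eigenvalue of a symmetric matrix is a strongly semismooth function of the matrix \cite{SS}. It therefore has exact bounded upper and lower exhausters at every point.

\begin{cor}
A convex function $f$ has a bounded exhauster if and only if $f(x)-f'(0,x)=O(|x|^2)$, where $f'(0,\cdot)$ is the directional derivative. It then has an exact bounded one.
\end{cor}

\pf We have $f\ge f'(0,\cdot)$, so necessity follows by letting $s\to0$ in (\ref{R}). Conversely, for $\xi\in\partial f(x)$,
$$0\le(\xi,x)-f(x)\le f(2x)-2f(x)\le f(2x)-f'(0,2x)=O(|x|^2).\quad\Box$$

Thus the convex $C^1$ function $|x|^{3/2}$ has exact exhausters but no bounded one.

\begin{rem}\rm
Polynomials of higher degree give no new bounded representations. Consider a bounded family of polynomials of degree at most $k$ that vanish at zero. They have a common Lipschitz constant on $U_1$ and satisfy $|p(tu)/t-p(su)/s|\le M|t-s|$ for $s,t\in(0,1]$, with a common $M$. By the proof of $1)\Rightarrow3)$, any infimum of maxima of them is strongly semismooth. It therefore has an exact bounded exhauster of the second order.
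\end{rem}

\section{The number of vertices}

\begin{thm}\label{vert}
If $f$ has a bounded upper exhauster, then it has a bounded one whose members are convex hulls of $n+2$ pairs with scalar matrices. Exactness can be preserved. For every $n\ge1$, neither this number nor the number $n+1$ in Theorem \ref{exist} can be lowered, even if arbitrary matrices are allowed.
\end{thm}

\pf Statement 4) of Theorem \ref{main} holds with $\A=\{cI\mid|c|\le M\}$ for some $M$. Replace the set (\ref{Cz}) by
$$C'_z=\co\Bigl(\bigl(p_1+(2NV_u)\times\{0\}\bigr)\cup\{2p_2-p_1\}\Bigr).$$
This is the convex hull of $n+2$ pairs with scalar matrices, and
$$h_{C'_z}=\max\{p_1+2N\sigma_u,\ 2p_2-p_1\}.$$
The first term is at least $p_1+N\sigma_u$, and the mean of the two terms is $p_2+N\sigma_u$. Hence $h_{C'_z}\ge h_{C_z}$. Equality holds at $z$ by (\ref{sigma}) and (\ref{ray}). This proves the first two assertions.

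We turn to sharpness. Consider
$$f(x)=|x|+|x|^2\sin\ln|x|,\qquad f(0)=0 .$$
This function is Lipschitz near zero, and
$$(\nabla f(x),x)-f(x)=|x|^2(\sin\ln|x|+\cos\ln|x|)\qquad (x\ne0).$$
So it is strongly semismooth. Let $C$ belong to an upper exhauster of $f$. Comparing first-order terms gives $\max_{[v,A]\in C}(v,x)\ge|x|$ for all $x$. Thus the projection of $C$ to $\R^n$ contains $U_1$, and $C$ is not the convex hull of fewer than $n+1$ pairs.

Suppose that $f$ has a bounded upper exhauster whose members are convex hulls of $n+1$ pairs. Fix $u\in S$ and put $s_k=e^{-2\pi k}$, so that $f(s_ku)=s_k$. Choose members $C_k=\co\{p^k_0,\dots,p^k_n\}$ with
$$h_{C_k}(s_ku)\le s_k+o(s_k^2).$$
Along a subsequence, $p_i^k\to[v_i,A_i]$ for each $i$. The convex hull of $v_0,\dots,v_n$ contains $U_1$, so these vectors are affinely independent. Hence there are $\zeta\in\R^n$ and $c\in\R$ with
$$(v_i,\zeta)+\tfrac12(A_iu,u)=c,\qquad i=0,\dots,n .$$

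Fix $\tau>0$ and put $x_k=\tau s_k\bigl(u+(\tau-1)s_k\zeta\bigr)$. Direct substitution gives
\begin{align*}
\frac{p_i^k(x_k)}{\tau s_k}&=\frac{p_i^k(s_ku)}{s_k}+c(\tau-1)s_k+o(s_k)\le1+c(\tau-1)s_k+o(s_k),\\
\frac{f(x_k)}{\tau s_k}&=1+(u,\zeta)(\tau-1)s_k+s_k\tau\sin\ln\tau+o(s_k).
\end{align*}
Also $f(x_k)\le h_{C_k}(x_k)+o(s_k^2)$, since $h_{C_k}$ is at least the infimum over the exhauster. With $c'=c-(u,\zeta)$ we conclude that
$$\tau\sin\ln\tau\le c'(\tau-1)\qquad\forall\tau>0 .$$
The value $\tau=e^{\pi/2}$ gives $c'>0$, and $\tau=e^{-\pi}$ gives $c'\le0$. This contradiction proves the theorem. $\Box$

\section{The second-order Fr\'echet subdifferential and the exhausters}

The lower Fr\'echet subdifferential of the second order at zero \cite{IP} is
$$\partial^2_-f=\Bigl\{q=[v,A]\ \Big|\ \liminf_{x\to0}\frac{f(x)-q(x)}{|x|^2}\ge0\Bigr\}.$$
Put $J=[0,I]$. If $q\in\partial^2_-f$, then $q-cJ\in\partial^2_-f$ for all $c\ge0$. So $\partial^2_-f$ is empty or unbounded, whereas $\bigcap_{C\in E}C$ is compact. The equality of these two sets, stated in \cite[Theorem 3.1]{Pr}, can therefore hold only when both are empty.

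To obtain a correct formula we introduce, for $u\in S$ and $\delta>0$, the cones
\begin{align*}
P_\delta(u)&=\bigl\{[w,B]\mid(w,u)\ge\tfrac\delta2\max\{0,-(Bu,u)\}\bigr\},\\
K_\delta(u)&=\bigl\{[w,B]\mid(w,u)\ge\delta|w|+\tfrac\delta2\max\{0,-(Bu,u)\}\bigr\}.
\end{align*}
As $\delta$ decreases to zero, the cones $K_\delta(u)$ increase to
$$K(u)=\{[w,B]\mid(w,u)>0\}\cup\{[0,B]\mid(Bu,u)\ge0\}.$$

The \emph{spread} of a symmetric matrix is the difference between its largest and smallest eigenvalues. The spreads are bounded in every bounded exhauster, and they are zero in the exhausters of Theorem \ref{exist}.

\begin{thm}\label{jet}
For every upper exhauster $E$ of $f$,
\begin{equation}\label{jetP}
\partial^2_-f=\bigcap_{\eps>0}\ \bigcup_{\delta>0}\ \bigcap_{u\in S}\ \bigcap_{C\in E}\bigl(C+\eps J-P_\delta(u)\bigr).
\end{equation}
If the matrices occurring in $E$ have bounded spreads, then also
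\begin{equation}\label{jetK}
\partial^2_-f=\bigcap_{u\in S}\ \bigcap_{\eps>0}\ \bigcup_{\delta>0}\ \bigcap_{C\in E}\bigl(C+\eps J-K_\delta(u)\bigr).
\end{equation}
\end{thm}

\pf We may assume that $f=\inf_Ch_C$. Subtracting a pair $q$ from $f$ and from all $C$ preserves the hypotheses. So it suffices to compare the conditions under which $0$ belongs to the two sides.

The inclusion $0\in\partial^2_-f$ means that for every $\eps>0$ there is $\delta>0$ with $h_{C+\eps J}\ge0$ on $U_\delta$ for all $C$. This inequality says that
$$\min_{0\le t\le\delta}\ \max_{[w,B]\in C+\eps J}\bigl((w,u)+\tfrac t2(Bu,u)\bigr)\ge0\qquad\forall u\in S.$$
By the minimax theorem, it holds if and only if $C+\eps J$ meets $P_\delta(u)$ for every $u$. This is (\ref{jetP}).

Now let all spreads be at most $M$. Each matrix $B$ that occurs is within $M/2$ of a scalar matrix, so
$$|(Bu,u)-(Bu',u')|\le M|u-u'|\qquad\forall u,u'\in S.$$
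For $u\in S$, $0<\delta\le1/2$ and $p=[w,B]$ put
$$Y=\{sy\mid s\ge1/\delta,\ |y-u|\le\delta\},\qquad\ell(p,\eta)=(w,\eta)+\tfrac12(Bu,u).$$
The set $Y$ is convex. Minimizing first over $y$ and then over $s$, we see that
\begin{equation}\label{dual}
p\in K_\delta(u)\iff\ell(p,\eta)\ge0\quad\forall\eta\in Y .
\end{equation}
If $x^*=x/|x|^2\in Y$, then $|x|\le2\delta$ and $\bigl|x/|x|-u\bigr|\le2\delta$. Hence
\begin{equation}\label{freeze}
\left|\frac{p(x)}{|x|^2}-\ell(p,x^*)\right|\le M\delta\qquad\text{for }p\in C+\eps J,\ C\in E,\ x^*\in Y.
\end{equation}

Let $0\in\partial^2_-f$ and $\eps>0$. Choose $\delta\le1/2$ such that $M\delta\le\eps/4$ and $f(x)\ge-\eps|x|^2/4$ on $U_{2\delta}$. By (\ref{freeze}), $\max_{p\in C+\eps J}\ell(p,\eta)\ge0$ for all $\eta\in Y$ and $C\in E$. The minimax theorem and (\ref{dual}) show that $C+\eps J$ meets $K_\delta(u)$.

Conversely, suppose that $0$ belongs to the right side of (\ref{jetK}) but not to $\partial^2_-f$. Then there are $\eps>0$ and nonzero $x_k\to0$ with $f(x_k)\le-\eps|x_k|^2$ and $x_k/|x_k|\to u$. Take $\delta$ such that every $C+\eps J$ meets $K_\delta(u)$. Decreasing $\delta$, we may assume that $\delta\le1/2$ and $M\delta\le\eps/4$.

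For large $k$ we have $x_k^*\in Y$. Then (\ref{dual}) and (\ref{freeze}) give $h_C(x_k)\ge-\frac34\eps|x_k|^2$ for all $C$. This contradicts the choice of $x_k$. $\Box$

\begin{rem}\rm
The condition on the spreads cannot be dropped. Let $n=2$ and
$$C_k=\co\{x_1/k+x_2,\ -x_1^2-kx_1x_2,\ -x_1\},\qquad k=1,2,\dots$$
Then $h_{C_k}\ge0$, so these sets together with $\{0\}$ form an upper exhauster of $f=0$. Let $u=(1,0)$ and $k>1/\delta$. The only $[w,B]\in C_k$ with $(w,u)\ge\delta|w|$ is the second vertex, where $w=0$ and $(Bu,u)=-2$. So $C_k+J$ misses $K_\delta(u)$, although $0\in\partial^2_-f$.
\end{rem}

For a single set put
$$\widehat C=\bigcap_{u\in S}(C-K(u)).$$
Thus $[v,A]\in\widehat C$ means the following: for every $u\in S$ with $\max_{[w,B]\in C}(w-v,u)\le0$, there is $[v,B]\in C$ with $(Bu,u)\ge(Au,u)$. For a polytope this is the classical second-order multiplier condition for a maximum of finitely many functions; compare \cite{BZ}.

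\begin{cor}\label{hat}
We have $\partial^2_-h_C=\widehat C$. Consequently $\partial^2_-f\subset\bigcap_{C\in E}\widehat C$ for every upper exhauster, with equality if $E$ is finite.
\end{cor}

\pf By (\ref{jetK}), $\partial^2_-h_C=\bigcap_u\bigcap_\eps(C+\eps J-K(u))$. The parameter $\eps$ can be removed, since for each $v$ the set $\{B\mid[v,B]\in C\}$ is compact. The remaining assertions follow from the definition of $\partial^2_-f$. $\Box$

\begin{rem}\label{unif}\rm
Equality can fail for a compact family. Let $n=1$ and
$$h^a(x)=-x^2+\max\{3x(x-a),\,-x(x-a)\},\qquad|a|\le1 .$$
Each $h^a$ has a strict local minimum at zero. Nevertheless $\min_ah^a(x)=-x^2$ on $[-1,1]$.
\end{rem}

It is natural to ask when equality holds for at least one exhauster. Let $\Pi f$ be the set of pairs $q$ such that
$$\limsup_{t\to0^+}\frac{(f-q)(tu+t^2\zeta)}{t^2}\ge0\qquad\forall u\in S,\ \forall\zeta\in u^\perp .$$
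Clearly $\partial^2_-f\subset\Pi f$. Testing along parabolas is the method of Ben-Tal and Zowe \cite{BZ}, and the equality $\partial^2_-f=\Pi f$ is akin to parabolic regularity \cite[Chapter 13]{RW}.

\begin{thm}
Let $f$ be Lipschitz on $U_r$. Then $\Pi f\subset\bigcap_{C\in E}\widehat C$ for every upper exhauster $E$, with equality for some exact one. Hence an upper exhauster satisfying $\partial^2_-f=\bigcap_{C\in E}\widehat C$ exists if and only if $\partial^2_-f=\Pi f$.
\end{thm}

\pf Let $q\notin\widehat C$ for some $C\in E$. As before, we may take $q=0$. There is $u\in S$ such that $(w,u)\le0$ for all $[w,B]\in C$, and $(Bu,u)<0$ whenever $[0,B]\in C$. The convex compact set
$$D=\{[w,\tfrac12(Bu,u)]\mid[w,B]\in C,\ (w,u)=0\}\subset u^\perp\times\R$$
misses the ray $\{0\}\times[0,\infty)$. Strict separation gives $\zeta\in u^\perp$ and $\beta\ge0$ with $(w,\zeta)+\beta b<0$ for all $[w,b]\in D$; if $D$ is empty, any choice will do. By compactness we can make $\beta$ positive, and then rescale so that $\beta=1$.

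Uniformly in $p=[w,B]\in C$,
$$t^{-2}p(tu+t^2\zeta)=(w,u)/t+(w,\zeta)+\tfrac12(Bu,u)+O(t).$$
Consider sequences $t_k\to0^+$ and $p_k\to[w,B]$ in $C$. If $(w,u)<0$, the expression tends to $-\infty$. Otherwise its upper limit is at most $(w,\zeta)+\frac12(Bu,u)<0$. By compactness of $C$,
$$\limsup_{t\to0^+}t^{-2}h_C(tu+t^2\zeta)<0 .$$
Since $f\le h_C+o(|x|^2)$, we get $0\notin\Pi f$. This proves the inclusion.

Next, for each $q\notin\Pi f$ we find a set $C$ with $h_C\ge f$ on $U_r$ and $q\notin\widehat C$. Adding all these sets to the exhauster of Corollary \ref{lip} will finish the proof.

Again take $q=0$, and let $L$ be a Lipschitz constant of $f$ on $U_r$. There are $u\in S$, $\zeta\in u^\perp$ and $c>0$ with $f(tu+t^2\zeta)\le-ct^2$ for small $t\ge0$. Writing $t=(x,u)$, put
$$h(x)=-ct^2+L|x-tu-t^2\zeta|+(L+1)\max\{0,-t\}.$$
Then $f\le h$ on some ball $U_{r'}$. For $t\ge0$ this follows from the Lipschitz property. For $t<0$ it follows from
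$$f(x)\le L|x|\le L|x-tu-t^2\zeta|+L|t|+L|\zeta|t^2 .$$
The pair $p(x)=-(u,x)+(L+1)|x|^2/r'$ satisfies $p(x)\ge L|x|$ for $|x|\ge r'$. So $\max\{h,p\}\ge f$ on $U_r$.

Since the norm is a maximum of linear functions, $\max\{h,p\}=h_C$ for a convex compact set $C$ of pairs. For small $t>0$ we have $h_C(tu+t^2\zeta)=-ct^2$. Hence $0\notin\partial^2_-h_C=\widehat C$. $\Box$

\section{Exhausters of twice directionally differentiable functions}

We return to the class of functions considered in \cite{Pr}.

\begin{thm}\label{dir}
Let $f$ have the expansion (\ref{exp}).

1) If $h_1$ and $h_2$ are u.s.c., then $f$ has an upper exhauster. If $h_1$ is continuous, upper semicontinuity of $h_2$ is also necessary.

2) $f$ has a bounded exhauster if and only if $h_1$ is Lipschitz and $h_2$ is continuous.

3) In that case let $L$ be a Lipschitz constant of $h_1$. The sets
$$C_u=\bigl(h_1(u)u+(2L+1)V_u\bigr)\times\{h_2(u)I\},\qquad u\in S,$$
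form a bounded upper exhauster, and $\partial^2_-f=\bigcap_{u\in S}\widehat{C_u}$.
\end{thm}

\pf The assertions do not depend on the remainder, so let $f=h_1+\frac12h_2$.

1) If both functions are u.s.c., then $h_1$ is bounded above on $S$, and (\ref{crit}) holds. If $h_1$ is continuous, then $\bar f-f=\frac12(\bar h_2-h_2)$. This function is p.h. of degree two, so it is $o(|x|^2)$ only if it vanishes.

2) Suppose there is a bounded exhauster. For $x,y\in U_1$ and $0<t\le r$, inequality (\ref{L}) at $tx$ and $ty$ gives
$$\bigl|h_1(x)-h_1(y)+\tfrac t2(h_2(x)-h_2(y))\bigr|\le L|x-y|+2t\omega(t).$$
Letting $t\to0$ shows that $h_1$ is Lipschitz with constant $L$. Then
$$|h_2(x)-h_2(y)|\le4L|x-y|/t+4\omega(t)\qquad\forall t\in(0,r],$$
so $h_2$ is continuous. The converse is contained in 3).

3) The functions $h_1(x)$ and $h_1(u)(u,x)$ are both Lipschitz with constant $L$, and they agree on the ray through $u$. Hence $h_1(x)\le h_1(u)(u,x)+2Ld_u(x)$. By (\ref{sigma}),
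$$h_{C_u}(x)\ge h_1(x)+d_u(x)+\tfrac12h_2(u)|x|^2,\qquad h_{C_u}(tu)=f(tu)\quad(t\ge0).$$
For $w\in S$ we have $|\pi_u(w)-u|=1-|\pi_u(w)|\le d_u(w)$, and therefore $|w-u|\le2d_u(w)$.

Let $M=\max_S|h_2|$, and let $\mu$ be the modulus of continuity of $h_2$ on $S$. Then
$$h_{C_u}(tw)-f(tw)\ge\tfrac t2\bigl(|w-u|-t|h_2(w)-h_2(u)|\bigr)\ge-\tfrac{t^2}2\mu(2Mt),$$
because the middle term is nonnegative when $|w-u|\ge2Mt$. The bound is uniform in $u$ and $w$, so $\{C_u\}$ is an upper exhauster. It is clearly bounded.

Let $q=[v,A]$ belong to every $\widehat{C_u}=\partial^2_-h_{C_u}$. Restriction to the ray through $u$ shows that $h_1(u)\ge(v,u)$, and that $h_2(u)\ge(Au,u)$ in the case of equality. If $t_k\to0^+$ and $u_k\to u$ in $S$, then
$$\frac{(f-q)(t_ku_k)}{t_k^2}=\frac{h_1(u_k)-(v,u_k)}{t_k}+\frac{h_2(u_k)-(Au_k,u_k)}2 .$$
This tends to $+\infty$ if $h_1(u)>(v,u)$, and has a nonnegative lower limit otherwise. Thus $q\in\partial^2_-f$. The opposite inclusion is Corollary \ref{hat}. $\Box$

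\medskip
The family in 3) uses only the values of $h_1$ and $h_2$. No derivatives of $h_2$ are needed. Replacing $V_u$ by $-V_u$ gives a lower exhauster.

\begin{rem}\label{counter}\rm
Let $n\ge2$. Let $h_2(x)=|x|^2$ on a line through zero and $h_2(x)=0$ elsewhere. This function is u.s.c. and bounded on $U_1$. By part 1) applied to $-h_2$, it has no lower exhauster. So in \cite[Theorem 5.2]{Pr} upper semicontinuity yields only the upper exhauster, and lower semicontinuity only the lower one. Both exist exactly when $h_2$ is continuous.
\end{rem}

\section{Conclusion}

Up to a remainder $o(|x|^2)$, the functions with an upper exhauster of the second order are the u.s.c. functions bounded above by a multiple of $|x|$. Those with a bounded exhauster are the strongly semismooth functions. In both cases the exhausters have been constructed with the least number of vertices possible in general.

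Theorem \ref{jet} also gives extremum conditions for an arbitrary upper exhauster $E$. For $c\in\R$ consider the following property.

\medskip
$(G_c)$ There is $\delta>0$ such that, for every $C\in E$ and $u\in S$, some $[w,B]\in C$ satisfies
$$(w,u)\ge0,\qquad(w,u)+\tfrac\delta2\bigl((Bu,u)-c\bigr)\ge0 .$$

The inequality $\liminf_{x\to0}2f(x)/|x|^2\ge c$ is equivalent to $cJ\in\partial^2_-f$. By (\ref{jetP}), it holds if and only if $(G_{c'})$ holds for every $c'<c$. Therefore
$$\liminf_{x\to0}\frac{2f(x)}{|x|^2}=\sup\{c\mid(G_c)\text{ holds}\}.$$
For a local minimum at zero it is necessary that $(G_c)$ hold for all $c<0$. For a local minimum with quadratic growth it is necessary and sufficient that $(G_c)$ hold for some $c>0$. Remark \ref{unif} shows that $\delta$ must be common to all members of $E$. Conditions for a maximum, and formulas for the upper Fr\'echet subdifferential of the second order, follow by passing to $-f$ and a lower exhauster.

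\end{document}
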